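# A Short Proof of Consistency for Stochastic Neighbourhood Components Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic Neighbourhood Components Analysis (SNCA) learns a distance metric from data in which finitely many feature vectors recur with random class labels. Its convergence theorem states that, under compactness and uniform convergence conditions, optimal values and solutions approach those of the true distribution. We give a short, self-contained proof based on one inequality. Suppose that every observable class can occur at two or more states, as is necessary for the true objective to be finite. Then the empirical and true objectives, each subtracted from 3, differ by a factor no greater than the largest ratio between corresponding empirical and true probabilities. This holds for all transformation matrices at once. Optimal values therefore converge without any compactness assumption, and optimal solutions converge provided that they eventually exist and stay in a compact set.

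**Keywords:** distance metric learning, stochastic data, consistency, sample average approximation, relative error

## 1 Introduction

A discrete-event simulation visits the same system state many times, and the outcome which follows may differ from one visit to the next. To support nearest neighbour prediction from such data, Laidler et al. (2025) introduced SNCA, an adaptation of the Neighbourhood Components Analysis of Goldberger et al. (2005). The method selects a linear transformation, $A$, by maximising an empirical objective, $g_n(A)$. Their main theorem gives conditions under which this is asymptotically equivalent to maximising the true objective, $g(A)$.

We consider the task of proving this theorem as simply as possible. The published argument controls the *difference* between empirical and true model probabilities. This is laborious, because the probabilities are quotients with potentially small denominators, and are then passed through a logarithm. We control their *ratio*, which passes directly through positive sums, quotients and logarithms. Suppose that each observable class can occur at two or more states, and that the empirical and true probabilities of every state–class pair agree to within a factor $r$. We show that

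$$
r^{-1}\,\bigl(3-g(A)\bigr)\;\le\;3-g_n(A)\;\le\;r\,\bigl(3-g(A)\bigr)\qquad\text{for every }A .
$$

The law of large numbers lets $r$ tend to 1, and the theorem follows in a few lines.

The paper proceeds as follows. Section 2 reviews earlier arguments and the ideas that we borrow. Section 3 states the original theorem and a stronger version which implies it. Section 4 records some consequences, and Section 5 concludes. The complete proof is in Appendix A.1.

## 2 Related Work

We first describe the existing routes to the theorem, and then the origins of our technique.

### 2.1 Consistency of Optimal Solutions

The only proof for SNCA of which we are aware is that of Laidler et al. (2025). They quote a consistency theorem for sample average approximation (Shapiro et al. 2021, Theorem 5.3), and verify its uniform convergence condition in an appendix. The verification places two softmax expressions over a common denominator, rescales by the nearest neighbour weight, and bounds the result using a lower bound on the state probabilities. It then applies uniform continuity of the logarithm, which calls for a further lower bound on the model probabilities. Our proof needs none of these steps, and does not use the quoted theorem.

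A general-purpose alternative is to regard the objective as a jointly continuous function of the distribution and the matrix, and to apply the maximum theorem (Berge 1963) or uniform continuity on a compact set. This also avoids the estimates above. However, it leaves the comparison of the two objectives to a compactness theorem, so it applies only to bounded sets of matrices and gives no explicit error. We make the comparison in one line of arithmetic. Compactness enters our consistency argument only at the end, to pass from nearly optimal values to nearly optimal matrices. That last step is standard in the tradition of Wald (1949), and we claim no novelty for it.

### 2.2 Relative Error Bounds

It is well known that expressions formed from positive numbers without subtraction are stable under small relative perturbations. O'Cinneide (1993) established stability of this kind for stationary distributions of Markov chains, and Thiede et al. (2015) give sharp entrywise bounds in that setting. Bounding the numerator and normaliser of a softmax separately is familiar from the exponential mechanism of McSherry and Talwar (2007). The logarithm of our ratio $r$ is the metric of Thompson (1963), and Haussler (1992) measures the error of an empirical risk relative to its size plus a constant. Our contribution is to apply these ideas to the SNCA objective. None of these results is needed in the proof.

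## 3 Methodology

We adopt the data framework of Laidler et al. (2025). Let $\mathcal X=\{\boldsymbol b_1,\dots,\boldsymbol b_m\}\subset\mathbb R^d$ be a finite set of states, and $\mathcal Y$ a finite set of classes. We observe $n$ independent draws from a distribution, $q$, on $\mathcal X\times\mathcal Y$, and write $\hat q$ for their empirical distribution. The marginals are $q(\boldsymbol b_l)=\sum_y q(\boldsymbol b_l,y)$ and $\hat q(\boldsymbol b_l)=\sum_y \hat q(\boldsymbol b_l,y)$. We call a pair $(\boldsymbol b_l,y)$ a *cell*, and use $S$ for the set of cells with positive probability under $q$.

Section 3.1 defines the objectives, and Section 3.2 presents the convergence results.

### 3.1 A Probabilistic Framework

For $A\in\mathbb R^{d\times d}$, put $K_{lh}(A)=\exp\{-\|A\boldsymbol b_l-A\boldsymbol b_h\|_2^2\}$. The model probability of a cell is

$$
p^A(\boldsymbol b_l,y)=q(\boldsymbol b_l)\,
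\frac{\sum_{h\ne l}q(\boldsymbol b_h,y)K_{lh}(A)}{\sum_{h\ne l}q(\boldsymbol b_h)K_{lh}(A)} . \tag{1}
$$

We write $\hat p^A$ for the same expression with $\hat q$ in place of $q$. The true and empirical objectives are

$$
g(A)=\sum_{s:\,q(s)>0}q(s)\log p^A(s),\qquad
g_n(A)=\sum_{s:\,\hat q(s)>0}\hat q(s)\log \hat p^A(s).
$$

Their suprema are denoted by $v$ and $v_n$, and their sets of maximisers by $A_g^\star$ and $\hat A_g$. When these sets are nonempty, $v$ and $v_n$ are the quantities written $g(A_g^\star)$ and $g_n(\hat A_g)$ in the original paper. The deviation of a set $B$ from a set $B'$ is $\mathbb D(B,B')=\sup_{A\in B}\operatorname{dist}(A,B')$.

The numerator in (1) is positive for every cell in $S$ exactly when

$$
\text{each class of positive probability has positive probability at two or more states.} \tag{2}
$$

This is condition (4) of Laidler et al. (2025). Finally, we measure the sampling error by

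$$
r_n=\max_{s\in S}\,\max\left\{\frac{\hat q(s)}{q(s)},\ \frac{q(s)}{\hat q(s)}\right\}\ \ge 1,
$$

with $r_n=\infty$ until every cell in $S$ has been observed.

### 3.2 Convergence of Optimal Solutions

The result to be proved is the following.

**Theorem 1** (Laidler et al. 2025). *Let $C\subset\mathbb R^{d\times d}$ be a compact set for which:*

*(i) $\emptyset\ne A_g^\star\subseteq C$;*

*(ii) almost surely, $\emptyset\ne\hat A_g\subseteq C$ for all large $n$;*

*(iii) $g$ is finite and continuous on $C$;*

*(iv) almost surely, $g_n\to g$ uniformly on $C$.*

*Then $v_n\to v$ and $\mathbb D(\hat A_g,A_g^\star)\to0$ almost surely.*

We obtain it from a stronger statement, proved in Appendix A.1.

**Theorem 2.** *Assume (2). Then $g$ is finite and continuous on $\mathbb R^{d\times d}$. Almost surely, $r_n\to1$ and, whenever $r_n<\infty$,*

$$
r_n^{-1}\bigl(3-g(A)\bigr)\le 3-g_n(A)\le r_n\bigl(3-g(A)\bigr)\qquad\text{for all }A\in\mathbb R^{d\times d}. \tag{3}
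$$

*Consequently, almost surely:*

*(a) $g_n\to g$ uniformly on every compact set;*

*(b) $v_n\to v$;*

*(c) if $\emptyset\ne\hat A_g\subseteq C$ for some compact $C$ and all large $n$, then $A_g^\star\neq\emptyset$ and $\mathbb D(\hat A_g,A_g^\star)\to0$.*

To deduce Theorem 1, note that (i) and (iii) make $g$ finite at some matrix. This forces (2), since otherwise the numerator in (1) would vanish for some cell in $S$ and every $A$. Condition (ii) supplies the hypothesis of (c), and so (b) and (c) give the two conclusions.

Theorem 2 also recovers the other part of the original argument, namely that (2) implies conditions (iii) and (iv). It shows in addition that, under (2), condition (i) can be dropped, and condition (ii) is needed only for the statement about solutions.

## 4 Further Consequences

Because (3) is explicit and holds for all matrices, it yields more than Theorem 1. Nothing in this section is used to prove Theorems 1 and 2.

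### 4.1 A Finite-Sample Bound

Let $q_{\min}=\min_{s\in S}q(s)$. The following bound is proved in Appendix A.2.

**Corollary 3.** *Assume (2), and let $0<\epsilon\le1$. With probability at least $1-2|S|\exp(-nq_{\min}\epsilon^2/8)$, every maximiser $A_n$ of $g_n$ satisfies $v-g(A_n)\le3\epsilon(3-v)$.*

### 4.2 A Three-State Example

The absolute error need not be small over all matrices, so relative error is the appropriate global measure. Take $d=1$, states $0,1,3$, classes $\alpha,\beta$, and an irrational $t\in(0,1/3)$. Set

$$
q(0,\alpha)=q(1,\beta)=q(3,\alpha)=t,\qquad q(3,\beta)=1-3t .
$$

Condition (2) holds. As the scalar $A$ tends to infinity, (1) shows that $\log p^A$ at these four cells equals $-8A^2$, $-3A^2$, $-5A^2$ and $0$, respectively, up to bounded terms. The same is true of $\log\hat p^A$ once all four cells have been observed. Hence

$$
g(A)=-16tA^2+O(1),\qquad g_n(A)=-\bigl(8\hat q(0,\alpha)+3\hat q(1,\beta)+5\hat q(3,\alpha)\bigr)A^2+O(1).
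$$

The first coefficient is irrational and the second is rational. Thus $\sup_A|g_n(A)-g(A)|=\infty$ for every such sample, even though (3) holds.

### 4.3 Discussion

Since (3) holds at each matrix separately, the proof of Theorem 2 is unchanged if both objectives are maximised over a fixed, nonempty, closed set. This covers the constraint that $AA^\top$ be diagonal, which Laidler et al. (2025) impose in their implementation. The proof also uses independence only to obtain $\hat q\to q$. It therefore applies to dependent simulation output whenever, almost surely, the observations lie in $S$ and their frequencies converge to $q$.

As in the original theorem, our results concern global maximisers. They do not address the local optima which a gradient-based search may return.

## 5 Conclusion

We reduced the convergence theorem for SNCA to one comparison between the empirical and true objectives. When each observable class can occur at two or more states, this comparison gives convergence of optimal values with no restriction on the matrices. It gives convergence of optimal solutions whenever they eventually exist and remain in a compact set.

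## References

Berge, C. (1963). *Topological Spaces*. Oliver and Boyd.

Goldberger, J., Roweis, S. T., Hinton, G. E., and Salakhutdinov, R. R. (2005). Neighbourhood components analysis. In *Advances in Neural Information Processing Systems*, pages 513–520.

Haussler, D. (1992). Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 100(1):78–150.

Laidler, G., Morgan, L. E., Pavlidis, N. G., and Nelson, B. L. (2025). Stochastic neighbourhood components analysis. *INFORMS Journal on Data Science*, 4(3):248–264.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. In *48th Annual IEEE Symposium on Foundations of Computer Science*, pages 94–103.

Mitzenmacher, M. and Upfal, E. (2005). *Probability and Computing*. Cambridge University Press.

O'Cinneide, C. A. (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65:109–120.

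Shapiro, A., Dentcheva, D., and Ruszczyński, A. (2021). *Lectures on Stochastic Programming: Modeling and Theory*. SIAM.

Thiede, E., Van Koten, B., and Weare, J. (2015). Sharp entrywise perturbation bounds for Markov chains. *SIAM Journal on Matrix Analysis and Applications*, 36(3):917–941.

Thompson, A. C. (1963). On certain contraction mappings in a partially ordered vector space. *Proceedings of the American Mathematical Society*, 14:438–443.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *The Annals of Mathematical Statistics*, 20(4):595–601.

## Appendix A.1. Proof of Theorem 2

By (1) and (2), for each $s\in S$, the probability $p^A(s)$ lies in $(0,1]$ and is continuous in $A$. Hence $g$ is finite, continuous and nonpositive, and $v$ is finite. Almost surely, all observations lie in $S$ and, by the strong law of large numbers, $r_n\to1$. We work on this event.

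**The inequality.** Let $r=r_n<\infty$, so that $\hat q$ and $q$ both have support $S$. The marginal, the numerator and the denominator in (1) are each a linear combination of cell probabilities with nonnegative coefficients. Replacing $q$ by $\hat q$ therefore multiplies each of the three by a factor in $[1/r,r]$, and so $\hat p^A\ge r^{-3}p^A$ on $S$. Summing over $S$,

$$
3-g_n(A)\;\le\;3+3\log r+\sum_s\hat q(s)\log\frac1{p^A(s)}\;\le\;3r+r\sum_s q(s)\log\frac1{p^A(s)}\;=\;r\bigl(3-g(A)\bigr).
$$

The second step uses $1+\log r\le r$, $\hat q\le rq$ and $\log(1/p^A)\ge0$. Exchanging the roles of $q$ and $\hat q$ gives the other half of (3).

**Parts (a) and (b).** By (3), $|g_n-g|\le(r_n-1)(3-g)$. Since $g$ is bounded on compact sets, this gives (a). Taking infima over $A$ in (3) gives $r_n^{-1}(3-v)\le3-v_n\le r_n(3-v)$, and hence (b).

**Part (c).** For large $n$, choose any $A_n\in\hat A_g$. Then

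$$
3-v\;\le\;3-g(A_n)\;\le\;r_n(3-v_n)\;\le\;r_n^2(3-v), \tag{4}
$$

so $g(A_n)\to v$. Every subsequence of $(A_n)$ has a further subsequence converging in $C$, and by continuity its limit maximises $g$. Thus $A_g^\star\ne\emptyset$ and $\operatorname{dist}(A_n,A_g^\star)\to0$. We may choose $A_n$ so that this distance is within $1/n$ of $\mathbb D(\hat A_g,A_g^\star)$, which proves (c). $\qquad\blacksquare$

*Remark.* Theorem 1 may also be read as a statement about arbitrary functions $g_n$ and $g$ satisfying (i)–(iv). In that case, put $e_n=\sup_C|g_n-g|$, which tends to zero. For large $n$, both maxima are attained in $C$, so $|v_n-v|\le e_n$ and $v-2e_n\le g(A_n)\le v$. This replaces (4), and the rest of the proof of (c) is unchanged.

## Appendix A.2. Proof of Corollary 3

We use the Chernoff bounds (Mitzenmacher and Upfal 2005, Theorems 4.4 and 4.5). For a binomial variable $Z$ with mean $\mu$, these state that

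$$
\Pr\{Z\ge(1+u)\mu\}\le e^{-\mu u^2/3}\quad(0<u\le1),\qquad
\Pr\{Z\le(1-u)\mu\}\le e^{-\mu u^2/2}\quad(0<u<1).
$$

Apply them to $Z=n\hat q(s)$, with $u=\epsilon$ and $u=\epsilon/2$ respectively. Since $1/(1+\epsilon)\le1-\epsilon/2$, a union bound over $S$ gives

$$
\Pr\{r_n>1+\epsilon\}\le2|S|\exp(-nq_{\min}\epsilon^2/8).
$$

Inequality (4) uses only (3) and the optimality of $A_n$. When $r_n\le1+\epsilon$, it gives $v-g(A_n)\le(r_n^2-1)(3-v)\le3\epsilon(3-v)$. $\qquad\blacksquare$
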